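\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The Price of Hyperboxes in Lipschitz Analysis of\\
General Position ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of Lipschitz bounds obtained from hyperbox enclosures of the
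Clarke gradient is analyzed. Zhou, Shaikh, Li, and Farjudian have stated that
such enclosures lose nothing over ReLU networks in general position. This is
shown to be false, and the order of the loss is determined. For
$\ell_\infty$ perturbations and $n$ inputs, the tightest hyperboxes
overestimate the Lipschitz constant by a worst-case factor $\Theta(\sqrt n)$
at every fixed depth, whatever the width. With $H$ hidden layers and large
$n$, the coefficient of $\sqrt n$ lies between $K_G^{H-2}-o(1)$ and
$2.235^H$, where $K_G\approx1.78$ is Grothendieck's constant. A loss of order
$n$ first appears at depth $\Theta(\log n)$. The lower bounds hold on open
sets of parameters, and no subdivision of the input domain removes them. They
come from a mixed-norm inequality for products of matrices and diagonal sign
matrices, whose best constant is proved to have exponential growth rate
exactly $K_G$.
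\end{abstract}

\noindent\textbf{Keywords:} neural network, Lipschitz constant, Clarke
gradient, wrapping effect, Grothendieck's inequality

\noindent\textbf{MSC classes:} 65G40, 49J52, 46B07, 68T07

\section{Introduction}

A validated method is complete if its enclosures can be made as tight as one
wishes by spending more time. In robustness analysis of a neural network, the
quantity to be enclosed is often the Lipschitz constant, and the upper end of
the enclosure is the certificate. A simple way to obtain it is to enclose each
partial derivative in an interval, take the norm of the resulting hyperbox,
and subdivide the input domain to improve the result.

Zhou, Shaikh, Li, and Farjudian~\cite{ZSLF} have given this approach a
domain-theoretic foundation. They prove that subdivision converges to a limit
determined by the enclosures at single points. They further state that, for a
ReLU network in general position, these enclosures equal the Clarke gradient.
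Their conclusion is that the Lipschitz constant of almost every ReLU network
can be obtained in this way to any accuracy~\cite[Section~4.7]{ZSLF}.

The Clarke gradient of such a network need not be a hyperbox, however, and the
conclusion fails already for the maximum of two numbers
(Example~\ref{ex:max}). We ask how much of it can be recovered. Let
$\Gamma_\infty(n,H)$ be the worst factor by which the \emph{tightest}
hyperboxes overestimate the $\ell_\infty$ Lipschitz constant, over general
position networks with $n$ inputs and $H$ hidden layers. This factor is at
most $n$. Without general position, the bound $n$ is sharp even for one hidden
layer. With general position, we prove that, for every $H$:
\begin{equation}\label{eq:intro}
K_G^{H-2}\;\le\;\liminf_{n\to\infty}\frac{\Gamma_\infty(n,H)}{\sqrt n}
\;\le\;\sup_{n}\frac{\Gamma_\infty(n,H)}{\sqrt n}\;\le\;2.235^H .
\end{equation}
Thus, general position does protect hyperbox analysis. What it provides is a
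reduction of the loss from $n$ to order $\sqrt n$, and this protection weakens
exponentially with depth.

\subsection{Related work}

Coordinatewise enclosures of gradients are used in FastLip~\cite{Weng}, by
Laurel et al.~\cite{Laurel}, and in~\cite{ZSLF}. The error they introduce is
an instance of the wrapping effect~\cite{Neumaier}. Methods that branch on the
states of neurons~\cite{JD,LipBaB,Shi} are not subject to our lower bounds.
Mirman, Baader, and Vechev~\cite{MBV} and Baader et al.~\cite{BMMV} prove
limitations of interval analysis for the \emph{values} of a network. Those
errors vanish as the input region shrinks, whereas the error studied here is
present at a single point. We are not aware of earlier bounds on it in terms
of depth.

General position was introduced into Lipschitz analysis by Jordan and
Dimakis~\cite{JD}. Its local form is the linear independence kink
qualification of Griewank and Walther~\cite{GW}. Wang, Prakriya, and
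Jha~\cite{WPJ} use Grothendieck's inequality to analyze a semidefinite
Lipschitz bound for one hidden layer. No semidefinite program occurs in our
problem, and a gap instance for such a program does not by itself give a lower
bound: every face of the hyperbox must be reached by an actual activation
pattern.

For one hidden layer, the order $\sqrt n$ follows from classical facts, namely
the Littlewood--Orlicz inequality (see~\cite{NPS}) and its sharpness on
Hadamard matrices. For greater depth, our upper bound is close in spirit to
Krivine's lattice form of Grothendieck's inequality~\cite{Kr74}. It uses
Krivine's rounding~\cite{Kr77}, with two hyperplanes on one side, a device
similar to one of Regev and Toner~\cite{RT}. In the lower bound, we borrow
from Raghavendra and Steurer~\cite{RS} the passage from a Grothendieck matrix
to a multiplier on polynomials, and the use of coordinate functions as
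distinguished solutions. Their argument uses the invariance
principle~\cite{MOO}, which applies to functions of low influence. We need an
estimate for all functions, which can be iterated across layers, and obtain it
by a one-sided replacement argument (Lemma~\ref{lem:positive}).

\subsection{Contributions}

\begin{description}
\item[Lower bounds:] We construct networks in which each additional layer
multiplies the hyperbox loss by a factor arbitrarily close to $K_G$
(Theorems~\ref{thm:lower} and~\ref{thm:main}).

\item[Sharpness:] We prove an upper bound of the same order in $n$, which does
not depend on width (Theorem~\ref{thm:upper}). For the class of circuits
underlying our construction, the rate $K_G$ is exact
(Corollary~\ref{cor:KG}).

\item[Other norms:] The bounds~\eqref{eq:intro} hold for $\ell_p$
perturbations for all $p>2$. For $p\le2$, depth does not affect the order of
the loss (Theorem~\ref{thm:main}).
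\end{description}

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:circuits}
reduces the problem to one about products of matrices. The upper and lower
bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Section~\ref{sec:examples} treats random networks, the interval chain rule,
and degenerate networks. Section~\ref{sec:conclusion} states what remains
open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and Hyperboxes}

Perturbations are measured in $\ell_p$, and gradients in $\ell_q$, where
$1/p+1/q=1$. For a non-empty compact set $V\subseteq\R^n$, let $V^\Box$ be the
smallest product of intervals containing $V$. Put
$\|V\|_q=\max_{g\in V}\|g\|_q$ and $\beta_j(V)=\max_{g\in V}|g_j|$. If
$V\ne\{0\}$, we define:
\begin{equation}\label{eq:loss}
\loss_p(V)=\frac{\|V^\Box\|_q}{\|V\|_q}=\frac{\|\beta(V)\|_q}{\|V\|_q}
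\le n^{1/q}.
\end{equation}
The loss does not change when $V$ is replaced by its convex hull.

A network with $H\ge1$ hidden layers is a map $N(x)=W_{H+1}Z_H(x)\in\R$, where
$Z_0(x)=x\in\R^n$ and $Z_l(x)=\ReLU(W_lZ_{l-1}(x)+b_l)$. Its Clarke gradient
$\partial N(x)$ is the convex hull of the limits of gradients at points
tending to $x$~\cite{Clarke}. Over the input domain $U=(-1,1)^n$, the
Lipschitz constant and its hyperbox estimate are:
\[
\Lip_p(N)=\sup_{x\in U}\|\partial N(x)\|_q,\qquad
\Lip_p^\Box(N)=\sup_{x\in U}\|\partial N(x)^\Box\|_q .
\]
For $N$ non-constant on $U$, we put $\loss_p(N)=\Lip_p^\Box(N)/\Lip_p(N)$.

\begin{remark}\label{rem:methods}
The map $x\mapsto\partial N(x)^\Box$ is the $\hat L$-derivative
of~\cite{ZSLF}. Suppose that a method covers $U$ by cells, encloses the Clarke
gradients over each cell in a hyperbox, and returns the largest norm of these
hyperboxes. Then its output is at least $\Lip_p^\Box(N)$, however the cells
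and the enclosures are chosen.
\end{remark}

\subsection{General Position}

Let $z_i(x)$ denote the pre-activation of hidden neuron $i$.

\begin{definition}[\cite{JD,ZSLF}]
A network is in general position if, for every set $S$ of hidden neurons, the
set $\{x\in\R^n\mid \forall i\in S: z_i(x)=0\}$ is a finite, possibly empty,
union of polyhedra of dimension $n-|S|$.
\end{definition}

We write $\Gamma_p(n,H)$ for the supremum of $\loss_p(N)$ over general
position networks with $n$ inputs and $H$ hidden layers of any widths.

\begin{example}\label{ex:max}
The network $N(x)=\ReLU(x_1-x_2)+\ReLU(x_2+2)$ is in general position, and
equals $\max(x_1,x_2)+2$ on $U$. Hence, $\Lip_\infty(N)=1$. The set
$\partial N(0)$ is the segment from $(1,0)$ to $(0,1)$, so
$\Lip_\infty^\Box(N)=2$.
\end{example}

This contradicts~\cite[Lemma~4.18]{ZSLF}, and the completeness statement for
Lipschitz constants derived from it. The proof of that lemma
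invokes~\cite[Theorem~2]{JD}, which concerns the chain rule with one slope
chosen per neuron, and does not cover its evaluation on intervals. The
soundness result of~\cite{ZSLF} is not affected.

Fix a point $x$, and let $I=\{i\mid z_i(x)=0\}$. Replace $\ReLU$ by the
identity at the neurons with $z_i(x)>0$, and by zero at all other neurons. For
$i\in I$, let $\ell_i$ be the linear part of the pre-activation of $i$ in the
resulting affine network. We call $x$ \emph{regular} if the forms
$(\ell_i)_{i\in I}$ are linearly independent. The \emph{formal gradients} at
$x$ are the vectors
\begin{equation}\label{eq:formal}
W_1^\top D_1W_2^\top D_2\cdots W_H^\top D_HW_{H+1}^\top,
\qquad \sigma\in\{\pm1\}^I,
\end{equation}
where the diagonal matrices $D_l$ have entry $1$, $0$, or $(1+\sigma_i)/2$ at
neuron $i$, according as $z_i(x)$ is positive, negative, or zero. The next
lemma is essentially known~\cite{GW,JD}. We prove it in the form that we need.

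\begin{lemma}\label{lem:gp}
\begin{enumerate}[label=(\roman*)]
\item At a regular point, the Clarke gradient is the convex hull of the formal
gradients.
\item A network is in general position iff all points are regular.
\item For any weights, almost all biases give a network in general position.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $h$ and $i\in I$, we have:
\begin{equation}\label{eq:tri}
z_i(x+h)=\ell_i(h)+\sum_{k} e_{ik}\ReLU(z_k(x+h)),
\end{equation}
where the $e_{ik}$ are constants, and $k$ ranges over the neurons of $I$ in
earlier layers. Assume that $x$ is regular, and complete the $\ell_i$ to a
basis of linear forms. As~\eqref{eq:tri} is triangular, the $z_i$ and the
added forms are piecewise linear coordinates near $x$. So every sign pattern
of $(z_i)_{i\in I}$ occurs on open sets arbitrarily close to $x$, and these
sets cover a neighborhood of $x$ up to a null set. This proves (i).

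In the same coordinates, the common zero set of $S\subseteq I$ is a subspace
of codimension $|S|$. If all points are regular, every common zero set is
therefore a closed polyhedral set which has the required dimension near each
of its points. Such a set is the union of its polyhedra of that dimension.
Conversely, by~\eqref{eq:tri}, the common zero set of $I$ agrees near $x$ with
$x+\bigcap_i\ker\ell_i$. If its dimension is at most $n-|I|$, then $x$ is
regular. This proves (ii).

For (iii), fix one of the finitely many assignments of signs $+,0,-$ to the
neurons, and suppose that its forms satisfy a non-trivial relation
$\sum_i t_i\ell_i=0$. A point $x$ with these signs satisfies
$\ell_i(x)+b_i+b_i'=0$ for $i\in I$. Here, $b_i$ is the bias of neuron $i$,
and $b_i'$ is linear in the biases of the positive neurons. Hence,
$\sum_i t_i(b_i+b_i')=0$, which confines the biases to a hyperplane.
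\end{proof}

\subsection{Grothendieck's Inequality}

The real Grothendieck constant $K_G$ is the least number such that
\begin{equation}\label{eq:GT}
\Big|\sum_{i,k}B_{ik}\ip{u_i}{u'_k}\Big|\le
K_G\max_{s_i,t_k\in\{\pm1\}}\sum_{i,k}B_{ik}s_it_k
\end{equation}
for all finite real matrices $B$ and all Euclidean unit vectors
$u_i,u'_k$~\cite{Pisier}. Heilman, Jones, and Malavolta~\cite{HJM} give the
bounds $1.773\le K_G\le1.7799$. Our proofs use only the classical estimates
$\sqrt2\le K_G\le2$.

Let $\alpha\in(0,\pi/2)$ be the root of $\sinh\alpha=\cos\alpha$, and put
$\kappa=\pi/(2\alpha)$. Since $\sinh0.703<0.7625<\cos0.703$, we have
$\kappa<2.235$.

\section{Switching Circuits}\label{sec:circuits}

\begin{definition}[Circuit]
A circuit of depth $r$ consists of a vector $v_0$ and matrices
\[
M_l(\sigma)=A_l+\sum_{i\in I_l}\sigma_i\,a_ic_i^\top\qquad(1\le l\le r)
\]
of compatible sizes. The finite sets $I_l$ of switches are disjoint, and
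$\sigma_i\in\{\pm1\}$. The states at level $l$ are the vectors
$v_l(\sigma)=M_l(\sigma)\cdots M_1(\sigma)v_0$. The output set $V$ consists of
the states at level $r$, and the loss of the circuit is $\loss_p(V)$. The
circuit is pure if all $A_l$ are zero.
\end{definition}

Reading~\eqref{eq:formal} from the right, we see that the formal gradients at
a point form the output set of a circuit of depth $H$. The converse requires
some additional inputs.

\begin{lemma}[\textbf{Realization}]\label{lem:realize}
Consider a circuit of depth $H$, with outputs in $\R^d$ and loss greater than
$\Lambda$. Assume that the vectors $(a_i)_{i\in I_H}$ are linearly
independent, and that the other layers have $s$ switches in total. For every
$n\ge d+s$, there is an architecture with $n$ inputs and $H$ hidden layers in
which $\loss_p(N)>\Lambda$ on a non-empty open set of parameters. In
particular, $\Gamma_p(n,H)>\Lambda$.
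\end{lemma}

\begin{proof}
We use inputs $x\in\R^d$, and one input $w_i$ for each switch outside $I_H$.
Any remaining inputs are ignored. Put $w_i=0$ for $i\in I_H$, fix $\delta>0$,
and set $x_H=x$. For $l=H,\dots,1$, define:
\[
z_i=\ip{a_i}{x_l}+\delta w_i\quad(i\in I_l),\qquad
x_{l-1}=A_l^\top x_l+\sum_{i\in I_l}|z_i|\,c_i .
\]
Since $|z|=2\ReLU(z)-z$, each step takes one hidden layer. That layer has the
neurons $\ReLU(z_i)$, and a carrier neuron $\ReLU(t+C)$ for each coordinate
$t$ of $x_l$ and $w$. We take $C$ so large that all carriers are positive on
$[-1,1]^n$. In this way, we obtain a network which equals $\ip{v_0}{x_0}$ on
$U$, up to an additive constant.

All the $z_i$ vanish at the origin. There, $\ell_i=\ip{a_i}{x}$ for
$i\in I_H$. Every other $\ell_i$ is $\delta w_i$ plus a form in $x$ and the
$w_k$ of earlier steps. So the origin is regular. Its formal gradients have
$x$-component $v_H(\sigma)$, and their other components are $O(\delta)$. Fix
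$\delta$ so small that the set of these gradients has loss greater than
$\Lambda$.

Now perturb all parameters slightly. The carriers remain positive on the cube.
In the affine network with the other neurons set to zero, the pre-activations
of those neurons have linear parts close to the $\ell_i$, and small constant
terms. They therefore have a common zero $x^*\in U$. By induction over the
layers, the true pre-activations also vanish at $x^*$, and $x^*$ is regular.
Every activation pattern on $U$ is among those at $x^*$. By
Lemma~\ref{lem:gp}(i), $\loss_p(N)$ is thus the loss of the set of formal
gradients at $x^*$, which is continuous in the weights. The last claim follows
from Lemma~\ref{lem:gp}(iii).
\end{proof}

The following operation supplies a last layer of the required kind.

\begin{lemma}[\textbf{Hadamard layer}]\label{lem:had}
Let $k$ be a power of two. A circuit with outputs in $\R^J$ can be extended by
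one layer, with linearly independent vectors $a_i$ and outputs in $\R^{Jk}$,
so that its loss is multiplied by at least $k^{\min(1/2,\,1/q)}$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_k\in\{\pm1\}^k$ be orthogonal. Replace each output coordinate
$g_j$ by the block $g_j\sum_i\sigma_{ji}h_i$. Any given coordinate of
$\sum_i\sigma_{ji}h_i$ can be made equal to $k$, so $\|\beta\|_q$ is
multiplied by $k^{1+1/q}$. The Euclidean norm of this sum is always $k$, so
$\|V\|_q$ is multiplied by at most $k^{1+\max(0,\,1/q-1/2)}$.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Different faces of $V^\Box$ may be reached by different sign patterns. We
merge these patterns into one random pattern, a layer at a time.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
Let $u_1,\dots,u_m$ be Euclidean unit vectors. For each of the following
inequalities, there is a random $\xi\in\{\pm1\}^m$ which satisfies it for all
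real $t_0,\dots,t_m$:
\begin{enumerate}[label=(\roman*)]
\item $\E|\sum_{i\ge1} t_i\xi_i|\ge K_G^{-1}\|\sum_{i\ge1} t_iu_i\|_2$;
\item $\E|t_0+\sum_{i\ge1} t_i\xi_i|\ge
\kappa^{-1}\big(|t_0|+\|\sum_{i\ge1} t_iu_i\|_2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is the usual dual form of~\eqref{eq:GT}. Take finitely many unit
vectors $h_k$. By separation, the matrix $(\ip{u_i}{h_k}/K_G)$ equals
$(\E\xi_i\eta_k)$ for some random signs $\xi_i,\eta_k$. Hence,
$\E|\sum t_i\xi_i|\ge\ip{\sum t_iu_i}{h_k}/K_G$ for all $t$ and $k$. The set
of laws on $\{\pm1\}^m$ is compact, so one law works for all unit vectors $h$.

For (ii), let $\alpha_d=\alpha^{2d+1}/(2d+1)!$. For unit vectors $u$ and $h$,
define:
\[
\Phi(u)=\frac1{\sqrt{\sinh\alpha}}\bigoplus_{d\ge0}(-1)^d\sqrt{\alpha_d}\,
u^{\otimes(2d+1)},\qquad
\Phi'(h)=\sqrt{\sinh\alpha}\,\bigoplus_{d\ge0}\sqrt{\alpha_d}\,
h^{\otimes(2d+1)} .
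\]
Then $\|\Phi(u)\|=1$, $\|\Phi'(h)\|=\sinh\alpha=\cos\alpha$, and
$\ip{\Phi(u)}{\Phi'(h)}=\sin(\alpha\ip uh)$. Adjoin a unit vector $e$
orthogonal to all of these. The vectors $h_\pm=\Phi'(h)\pm(\sin\alpha)e$ have
norm one, and the angle between them is $2\alpha$. Let $G$ be the centered
Gaussian process whose covariance is the inner product, and put:
\[
\xi_i=\sgn G(\Phi(u_i)),\qquad
\eta=\tfrac12\big(\sgn G(h_+)+\sgn G(h_-)\big).
\]
The law of $\xi$ does not depend on $h$. For unit vectors $x$ and $y$, we have
$\E[\sgn G(x)\sgn G(y)]=\frac2\pi\arcsin\ip xy$. Therefore,
$\E\xi_i\eta=\ip{u_i}h/\kappa$ and $\Pr(\eta=0)=1/\kappa$.

Let $\zeta=\eta+(1-|\eta|)\sgn t_0$, so that $|\zeta|\le1$. Both $\eta$ and
$(1-|\eta|)\xi_i$ are odd in $G$, and have mean zero. It follows that:
\[
\E\Big|t_0+\sum t_i\xi_i\Big|\ge\E\,\zeta\Big(t_0+\sum t_i\xi_i\Big)
=\kappa^{-1}\Big(|t_0|+\Big\langle\sum t_iu_i,h\Big\rangle\Big).
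\]
It remains to maximize over $h$.
\end{proof}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
The output set $V\subseteq\R^J$ of a circuit of depth $r$ satisfies
\begin{equation}\label{eq:orlicz}
\|\beta(V)\|_2\le\kappa^r\|V\|_1 .
\end{equation}
If $V\ne\{0\}$ and $p\ge2$, then $\loss_p(V)\le\kappa^r\sqrt J$. For pure
circuits, $\kappa$ may be replaced by $K_G$ in both bounds.
\end{theorem}

\begin{proof}
Assume that $\beta=\beta(V)\ne0$. For each $j$, choose a pattern $\sigma^j$
which attains $\beta_j$, and put $\omega_j=\beta_j/\|\beta\|_2$. Define linear
maps $S_l$ into $\R^J$ by $(S_lt)_j=\omega_j\ip t{v_l(\sigma^j)}$. We
construct random vectors $w_l$, in the convex hull of the states at level $l$,
such that:
\begin{equation}\label{eq:inv}
\forall t:\quad \E|\ip t{w_l}|\ge\kappa^{-l}\|S_lt\|_2 .
\end{equation}

For $l=0$, take $w_0=v_0$. Assume that $w=w_{l-1}$ has been constructed. For
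$i\in I_l$, the vector with coordinates $\sigma_i^j(S_{l-1}c_i)_j$ has norm
$s_i=\|S_{l-1}c_i\|_2$. Write it as $s_iu_i$, with $u_i$ a unit vector. Then:
\begin{equation}\label{eq:S}
S_lt=S_{l-1}A_l^\top t+\sum_{i\in I_l}\ip t{a_i}s_iu_i .
\end{equation}
By the induction hypothesis, there are $d_i\in[0,1]$ with
$d_i\,\E|\ip{c_i}w|=\kappa^{1-l}s_i$. Take $\xi$ from
Lemma~\ref{lem:round}(ii), independent of $w$, and define:
\[
w_l=A_lw+\sum_{i\in I_l}\xi_id_i|\ip{c_i}w|\,a_i .
\]
This is $M_l(\tau)w$ for some $\tau\in[-1,1]^{I_l}$. The expression is affine
in $\tau$ and linear in $w$, so $w_l$ lies in the required convex hull.
Applying the lemma conditionally on $w$, and then Jensen's inequality, we get:
\begin{align*}
\E|\ip t{w_l}|
&\ge\kappa^{-1}\Big(\E|\ip{A_l^\top t}w|
 +\E\Big\|\sum_i d_i|\ip{c_i}w|\ip t{a_i}u_i\Big\|_2\Big)\\
&\ge\kappa^{-l}\Big(\|S_{l-1}A_l^\top t\|_2
 +\Big\|\sum_i\ip t{a_i}s_iu_i\Big\|_2\Big).
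\end{align*}
By~\eqref{eq:S}, this proves~\eqref{eq:inv}.

For the $j$-th basis vector $e_j$, we have $\|S_re_j\|_2\ge\omega_j\beta_j$.
Summing~\eqref{eq:inv} over these vectors gives
$\|V\|_1\ge\E\|w_r\|_1\ge\kappa^{-r}\|\beta\|_2$. For $q\le2$, H\"older's
inequality gives $\|\beta\|_q\le J^{1/q-1/2}\|\beta\|_2$ and
$\|V\|_1\le J^{1-1/q}\|V\|_q$, from which the bound on the loss follows. If
all $A_l$ vanish, we may use Lemma~\ref{lem:round}(i) throughout.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We need a circuit in which each output coordinate is reached by some pattern
without attenuation, while every pattern that spreads over many coordinates is
attenuated by almost $K_G$ per layer. The states will be functions of $J$
random variables, and the unattenuated states will be the coordinate
functions. The variables become much sparser from one layer to the next. This
prevents a pattern from following a coordinate function at first, and
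spreading only at the end.

A \emph{standard variable} is a symmetric real random variable $Y$ with finite
support and $\E Y^2=1$. A bold letter denotes a vector of $J$ independent
copies. Let $\mathcal F(Y)$ be the finite-dimensional space of real functions
on the support of $\mathbf Y$, with norms $\|f\|_{L_1}$ and $\|f\|_{L_2}$
taken under the law of $\mathbf Y$. For $S\subseteq\{1,\dots,J\}$, we write
$y^S=\prod_{j\in S}y_j$ and $\hat f(S)=\E[f(\mathbf Y)\mathbf Y^S]$. The
monomials $y^S$ are orthonormal, although they need not span $\mathcal F(Y)$.
An \emph{envelope} of $f$ is a function $m\ge|f|$ which is even in each
variable. Finally, $t_\pm=\max(\pm t,0)$.

\subsection{An Almost Positive Operator}

It is essential that the variable $R$ below does not depend on $J$.

\begin{lemma}\label{lem:positive}
Let $Y$ be standard, $0<\rho<1$, and $\varepsilon>0$. There is a finitely
supported variable $R\ge0$ with $\E R^2=1$ and the following property. Put
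$X=RG$, where $G$ is an independent standard Gaussian variable, and define
\[
P_f(x)=\sum_S\rho^{|S|}\hat f(S)\,x^S .
\]
Then, for every $J$ and every non-negative $f\in\mathcal F(Y)$, we have
$\E\,(P_f(\mathbf X))_-\le\varepsilon\|f\|_{L_2}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=(\sqrt{t^2+\varepsilon^2}-t)/2$. This function is convex and
$1$-Lipschitz. It satisfies $\psi(t)\ge t_-$ everywhere, and
$\psi(t)\le\varepsilon/2$ for $t\ge0$. Choose $C\ge1$ which bounds $|\psi''|$
and $|\psi'''|$. Let $\pi_0$ be the least probability of a value of $Y$, and
put:
\[
\Psi(t)=\psi(t)+\frac{\varepsilon t^2}2,\qquad
\eta=\frac{\varepsilon(1-\rho^2)}2,\qquad
w_0=\frac{\eta\sqrt{\pi_0}}{2C}.
\]
Choose an integer $L\ge2$ with $2C/\sqrt L\le\eta/2$ and $1/L\le\eta w_0$. For
$s=1,\dots,L$, let $R=L^s$ with probability $L^{-2s-1}$. Otherwise, let $R=0$.
Then $\E X^2=1$ and $\E|X|\le1/L$.

\emph{One variable.} Let $f$ be any real function of $Y$, with mean $a$ and
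standard deviation $w$. Put $b=\rho\,\E[f(Y)Y]$, so that $|b|\le\rho w$. We
claim that:
\begin{equation}\label{eq:one}
\E\psi(a+bX)\le\E\psi(f(Y))+\eta w^2 .
\end{equation}
If $w>w_0$, the left side is at most $\psi(a)+w/L\le\psi(a)+\eta w^2$, and the
claim follows from Jensen's inequality.

Assume that $w\le w_0$. Define
$h(t)=(\psi(a+t)+\psi(a-t)-2\psi(a))/(2t^2)$, extended by continuity at zero.
We have the three bounds:
\[
h(t)\le C,\qquad h(t)\le1/|t|,\qquad h(t)\le\psi''(a)/2+C|t| .
\]
For any $t$, at most one of the numbers $|t|L^s$ lies in
$[L^{-1/2},L^{1/2})$. Use the first bound for that number, the second for the
larger ones, and the third for the smaller ones. As $\psi''\ge0$, this gives:
\[
\frac1L\sum_{s=1}^Lh(tL^s)\le\frac{\psi''(a)}2+\frac C{\sqrt L}+\frac CL
\le\frac{\psi''(a)+\eta}2 .
\]
By the symmetry of $X$:
\[
\E\psi(a+bX)-\psi(a)=b^2\,\E\Big[G^2\,\frac1L\sum_{s=1}^Lh(bGL^s)\Big]
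\le\frac{\psi''(a)+\eta}2\,w^2 .
\]
On the other hand, $|f(Y)-a|\le w/\sqrt{\pi_0}$. Hence, by Taylor's theorem:
\[
\E\psi(f(Y))-\psi(a)\ge\frac{\psi''(a)}2w^2-\frac{Cw^3}{\sqrt{\pi_0}}
\ge\frac{\psi''(a)-\eta}2\,w^2 .
\]
This proves~\eqref{eq:one}. Since
$\E(a+bX)^2\le\E f(Y)^2-(1-\rho^2)w^2$, the quadratic term of $\Psi$ absorbs
the error, and we obtain:
\begin{equation}\label{eq:exact}
\E\Psi(a+bX)\le\E\Psi(f(Y)).
\end{equation}

\emph{Several variables.} The map $f\mapsto P_f$ is the $J$-th tensor power of
the one-variable map $f\mapsto a+bx$. Apply the latter in one coordinate at a
time, and use~\eqref{eq:exact} conditionally on all other coordinates. The
result is $\E\Psi(P_f(\mathbf X))\le\E\Psi(f(\mathbf Y))$. If $f\ge0$ and
$\|f\|_{L_2}=1$, the right side is at most $\varepsilon$. As $\Psi(t)\ge t_-$,
the lemma follows by homogeneity.
\end{proof}

\subsection{One Layer}

\begin{lemma}[\textbf{Attenuation}]\label{lem:layer}
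Let $Y$ be standard, $1\le\gamma<K_G$, and $\varepsilon>0$. There is a
standard variable $Y'$ such that, for every $J$, some linear map
$T:\mathcal F(Y)\to\mathcal F(Y')$ has the following properties:
\begin{enumerate}[label=(\roman*)]
\item $T$ maps each coordinate function $y_j$ to $y_j'$;
\item $\|Tf\|_{L_2}\le2\|f\|_{L_2}$;
\item $\|Tf\|_{L_1}\le\gamma^{-1}\|m\|_{L_1}+\varepsilon\|m\|_{L_2}$ for every
envelope $m$ of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $K_G$, we can choose a matrix $B$ for which the maximum
in~\eqref{eq:GT} is one, and unit vectors $u_i,u'_k$, such that the numbers
\[
\lambda_d=\sum_{i,k}B_{ik}\ip{u_i}{u'_k}^d\qquad(d\ge0)
\]
satisfy $\lambda_1>\gamma$. Applying~\eqref{eq:GT} to tensor powers shows that
$|\lambda_d|\le2$. Choose $\rho\in(0,1)$ with $\rho^2\lambda_1\ge\gamma$. Take
$R$, $X$, and $P_f$ from Lemma~\ref{lem:positive}, with error
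$\varepsilon'=\varepsilon/(4\sum|B_{ik}|)$.

Let $m$ be an envelope of $f$, and put $\mu=\|m\|_{L_1}$. Since $m$ is even in
each variable, $P_m$ is the constant $\mu$. Lemma~\ref{lem:positive}, applied
to $m+f$ and $m-f$, gives:
\begin{equation}\label{eq:clip}
\E\,(|P_f(\mathbf X)|-\mu)_+
=\E\,(P_{m+f}(\mathbf X))_-+\E\,(P_{m-f}(\mathbf X))_-
\le4\varepsilon'\|m\|_{L_2}.
\end{equation}

Define $Q_f(x)=\sum_S\lambda_{|S|}\rho^{|S|}\hat f(S)x^S$. Let
$R_1,\dots,R_J$ be copies of $R$, and let $G_1,\dots,G_J$ be standard Gaussian
vectors, all independent. The vectors
\[
\mathbf X^{(i)}=(R_j\ip{G_j}{u_i})_{j\le J},\qquad
\mathbf Z^{(k)}=(R_j\ip{G_j}{u'_k})_{j\le J}
\]
all have the law of $\mathbf X$. Fix $i$ and $k$, and condition on all the
$R_j$ and $\ip{G_j}{u'_k}$. The coordinates of $\mathbf X^{(i)}$ are then
independent, with means $\ip{u_i}{u'_k}Z^{(k)}_j$. Therefore:
\[
\E\big[P_f(\mathbf X^{(i)})\sgn Q_f(\mathbf Z^{(k)})\big]
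=\sum_S\ip{u_i}{u'_k}^{|S|}\rho^{|S|}\hat f(S)\,
\E\big[\mathbf X^S\sgn Q_f(\mathbf X)\big].
\]
Multiplying by $B_{ik}$ and summing, we obtain:
\[
\E|Q_f(\mathbf X)|
=\E\sum_{i,k}B_{ik}\,P_f(\mathbf X^{(i)})\sgn Q_f(\mathbf Z^{(k)}).
\]
If each $P_f(\mathbf X^{(i)})$ is truncated to $[-\mu,\mu]$, the sum is at
most $\mu$ pointwise, by the normalization of $B$. The truncation error is
controlled by~\eqref{eq:clip}. Hence:
\begin{equation}\label{eq:Q}
\E|Q_f(\mathbf X)|\le\mu+\varepsilon\|m\|_{L_2}.
\end{equation}

It remains to discretize. Let $X'$ be the conditional expectation of $X$ with
respect to a finite symmetric partition of $\R$. Choose the partition so fine
that $\tau=(\E X'^2)^{1/2}$ lies in $[\rho,1]$. Define:
\[
Y'=X'/\tau,\qquad (Tf)(y')=\frac{Q_f(\tau y')}{\rho\tau\lambda_1}.
\]
Property (i) is immediate. The denominator is at least $\gamma\ge1$, so $T$
multiplies each coefficient $\hat f(S)$ by a number of modulus at most two.
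Thus, (ii) follows from Bessel's inequality. As $Q_f$ is multilinear,
$Q_f(\mathbf X')$ is a conditional expectation of $Q_f(\mathbf X)$. So (iii)
follows from~\eqref{eq:Q} and Jensen's inequality.
\end{proof}

\subsection{The Circuit}

In the rest of this section, we write $\theta=1/2-1/p=1/q-1/2$.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $2<p\le\infty$, $r\ge1$, and $\delta>0$. For every sufficiently large $J$,
there is a pure circuit of depth $r$, with outputs in $\R^J$, whose loss is at
least $(1-\delta)K_G^{r-1}\sqrt J$.
\end{theorem}

\begin{proof}
Fix $1\le\gamma<K_G$ and $\varepsilon>0$. Let $Y^{(1)}$ be a uniform sign. For
$1\le l<r$, obtain $Y^{(l+1)}$ and $T_l$ from $Y^{(l)}$ by
Lemma~\ref{lem:layer}. None of these variables depends on $J$.

On each space $\mathcal F(Y^{(l)})$, we introduce one switch $\sigma_{y,s}$
for each point $y$ of the support and each $s\in\{\pm1\}^J$, and define:
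\[
(D_lf)(y)=2^{-J}\sum_{s}\sigma_{y,s}\,f(s_1y_1,\dots,s_Jy_J).
\]
The initial state is the constant function $1\in\mathcal F(Y^{(1)})$. We put
$M_l=T_lD_l$ for $l<r$. The last layer maps $f$ to the vector $g$ with
coordinates $g_j=\widehat{D_rf}(\{j\})$. Each switch contributes a matrix of
rank at most one, so this is a pure circuit.

\emph{The hyperbox.} Fix $j$. In the first layer, take $\sigma_{y,s}=y_j$, so
that $D_11=y_j$. In the later layers, take $\sigma_{y,s}=s_j$, so that
$D_ly_j=y_j$. By Lemma~\ref{lem:layer}(i), the output is the $j$-th basis
vector. Hence, $\|\beta(V)\|_q\ge J^{1/q}$.

\emph{The states.} For any signs, $D_lf$ has the envelope
\[
m(y)=2^{-J}\sum_s|f(s_1y_1,\dots,s_Jy_J)|,
\]
which satisfies $\|m\|_{L_1}=\|f\|_{L_1}$ and $\|m\|_{L_2}\le\|f\|_{L_2}$. By
Lemma~\ref{lem:layer} and induction, every state $f$ at a level $l<r$
satisfies:
\begin{equation}\label{eq:states}
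\|f\|_{L_2}\le2^l,\qquad \|f\|_{L_1}\le\gamma^{-l}+2^l\varepsilon .
\end{equation}

\emph{The outputs.} Let $f$ be a state at level $r-1$, with $m$ as above, and
let $g$ be an output obtained from it. Write $Y=Y^{(r)}$. Take $t\in\R^J$ with
$\|t\|_p\le1$. Then $\|t\|_2\le J^\theta$ and
$\|t\|_4^4\le\|t\|_2^2\le J^{2\theta}$. Put $Z=(\sum_jt_j^2Y_j^2)^{1/2}$.
Averaging over the signs of the $Y_j$, which do not affect $m$, gives:
\[
\ip tg\le\E\big[m(\mathbf Y)\,|\ip t{\mathbf Y}|\big]\le\E[m(\mathbf Y)Z].
\]
With $C=(\E Y^4)^{1/4}$, we have:
\[
\E(Z-\|t\|_2)^2\le\E\big|Z^2-\|t\|_2^2\big|
\le(\operatorname{Var}Z^2)^{1/2}\le C^2\|t\|_4^2\le C^2J^\theta .
\]
By the Cauchy--Schwarz inequality,
$\ip tg\le J^\theta\|m\|_{L_1}+CJ^{\theta/2}\|m\|_{L_2}$. Together
with~\eqref{eq:states}, this bounds $\|V\|_q$, and yields:
\[
\loss_p(V)\ge
\frac{\sqrt J}{\gamma^{1-r}+2^{r-1}\varepsilon+2^{r-1}CJ^{-\theta/2}} .
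\]
Choose $\gamma$ close to $K_G$, and $\varepsilon$ small. These choices fix
$C$. Since $\theta>0$, the last term of the denominator tends to zero as
$J\to\infty$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $p=\infty$, characterize
Grothendieck's constant by an inequality in which all the variables being
optimized are signs.

\begin{corollary}\label{cor:KG}
Let $O_r$ be the least constant such that $\|\beta(V)\|_2\le O_r\|V\|_1$ for
all pure circuits of depth $r$. Then $K_G^{r-1}\le O_r\le K_G^r$. In
particular, $K_G=\lim_{r\to\infty}O_r^{1/r}$.
\end{corollary}

\subsection{General Position ReLU Networks}

\begin{theorem}[\textbf{Loss in general position}]\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item If $2<p\le\infty$, then, for all $n,H\ge1$:
\[
\tfrac14\min\{2^{\theta H}\sqrt n,\;n^{1/q}\}\le\Gamma_p(n,H)
\le\min\{\kappa^H\sqrt n,\;n^{1/q}\}.
\]
\item If $2<p\le\infty$, then, for all $H\ge1$:
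\[
\liminf_{n\to\infty}\Gamma_p(n,H)/\sqrt n\ge K_G^{H-2}.
\]
\item If $1\le p\le2$, then $(n/2)^{1/q}\le\Gamma_p(n,H)\le n^{1/q}$ for all
$n,H\ge1$.
\end{enumerate}
Up to a factor arbitrarily close to one, each lower bound holds on a non-empty
open set of network parameters.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gp}, each Clarke gradient of a general position network is
the convex hull of the output set of a circuit of depth $H$. The upper bounds
follow from Theorem~\ref{thm:upper} and~\eqref{eq:loss}.

For each lower bound, we choose a circuit, append a Hadamard layer of order
$k$, and apply Lemma~\ref{lem:realize}. If the depth is less than $H$, we
first prepend identity layers. Starting from the circuit $v_0=1$ of depth
zero, with $k$ the largest power of two not exceeding $n$, we obtain (iii). As
$K_G\ge\sqrt2$, we also obtain (ii) for $H=1$.

For (i), we may assume that $n\ge2$. Let $t=\lfloor\log_2n\rfloor-1$ and
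$r=\min(H-1,t)$. We use the usual binary tree for the maximum~\cite{Arora}.
Start from $v_0=1$. In each of $r$ layers, replace every coordinate $v$ by the
pair $((1+\sigma)v/2,(1-\sigma)v/2)$, with a new switch $\sigma$. There are
$2^r-1$ switches, and the outputs are the basis vectors of $\R^{2^r}$. Take
$k=2^{t-r}$. The number of inputs needed is at most $2^t+2^r\le n$, and the
loss is at least $2^{r/q}\sqrt k=2^{\theta r+t/2}$. Since $2^t>n/4$, this
exceeds $2^{\theta H}\sqrt n/4$ when $r=H-1$, and $n^{1/q}/4$ when $r=t$.

For (ii) with $H\ge2$, fix $\delta\in(0,1)$. Choose an integer
$J_0\ge1/\delta$ such that Theorem~\ref{thm:lower}, with $r=H-1$, applies to
all $J\ge J_0$. Fix such a circuit for each $J_0\le J<2J_0$, and let $s$ bound
their numbers of switches. For large $n$, choose a power of two $k$ with
$J_0\le(n-s)/k<2J_0$, and put $J=\lfloor(n-s)/k\rfloor$. Then $Jk+s\le n$ and
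$Jk\ge(1-\delta)(n-s)$. Therefore:
\[
\Gamma_p(n,H)\ge(1-\delta)^{3/2}K_G^{H-2}\sqrt{n-s}.
\]
Let $n\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{corollary}
For fixed $p>2$, the least $H$ for which $\Gamma_p(n,H)\ge n^{1/q}/4$ is
$\Theta(\log n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), the condition $\kappa^H\ge n^\theta/4$ is
necessary, and $H\ge\log_2n$ is sufficient.
\end{proof}

\section{Further Examples}\label{sec:examples}

\subsection{Random networks}

The order $\sqrt n$ occurs without any special construction. Let
$N(x)=\sum_{i=1}^na_i\ReLU((Wx)_i)$, where $a\in\R^n$ and
$W\in\R^{n\times n}$ have independent standard Gaussian entries. Almost
surely, $W$ is invertible, so $N$ is in general position. By the law of large
numbers, and the standard estimate $\|W\|_{2\to2}\le(2+o(1))\sqrt n$, the
following hold with probability tending to one:
\[
\Lip_\infty^\Box(N)\ge\tfrac12\sum_{i,j}|a_iW_{ij}|
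\ge\big(\tfrac1\pi-o(1)\big)n^2,\qquad
\Lip_\infty(N)\le\sqrt n\,\|W\|_{2\to2}\|a\|_2\le(2+o(1))n^{3/2}.
\]
The loss is then at least $(1/(2\pi)-o(1))\sqrt n$.

\subsection{The interval chain rule}

Theorem~\ref{thm:main} concerns the tightest hyperboxes. The algorithm
of~\cite{ZSLF} uses the larger ones produced by evaluating the chain rule on
intervals. It inherits our lower bounds, but not our upper bound.

\begin{proposition}
For every $M>0$, there is a general position network with one input, two
hidden layers, and Lipschitz constant one on $U$, for which both forward and
reverse interval evaluation of the chain rule give a Lipschitz bound of at
least $M+1$.
\end{proposition}

\begin{proof}
Let $N=y_4+My_5-My_6$, where:
\begin{gather*}
y_1=y_2=\ReLU(x+2),\qquad y_3=\ReLU(x-\tfrac12),\\
y_4=\ReLU((M+1)y_1-My_2-2),\qquad y_5=y_6=\ReLU(y_3+1).
\end{gather*}
Perturb the biases slightly to reach general position. On $U$, the network is
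then $\ReLU(x-x_0)$ plus a constant, with $x_0$ close to zero. At the kink of
$y_3$, forward evaluation returns $1+M[0,1]-M[0,1]$. At $x_0$, reverse
evaluation returns $(M+1)[0,1]-M[0,1]$. Both intervals contain $M+1$.
\end{proof}

\subsection{Degenerate networks}

The general position assumption cannot be dropped from the upper bound.

\begin{proposition}
For all $n$ and $p$, the supremum of $\loss_p(N)$ over all networks with $n$
inputs and one hidden layer is $n^{1/q}$.
\end{proposition}

\begin{proof}
Assume that $n\ge2$, and let $F(x)=\|x\|_k$ for an even integer $k$. Then
$\nabla F(e_j)=e_j$ and $\|\nabla F\|_q\le\|\nabla F\|_1\le n^{1/k}$. Every
smooth even function on the sphere is the cosine transform of a continuous
function~\cite[Section~3.5]{Schneider}. So, for some continuous $\varphi$ and
all $x\ne0$:
\[
F(x)=\int_{S^{n-1}}|\ip wx|\,\varphi(w)\,dw,\qquad
\nabla F(x)=\int_{S^{n-1}}\sgn\ip wx\;w\,\varphi(w)\,dw .
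\]
Partition the sphere into finitely many cells $E_i$ of diameter at most
$\delta$. Choose $w_i\in E_i$, and put
$N(x)=\sum_i|\ip{w_i}x|\int_{E_i}\varphi$. This is a network, because
$|t|=\ReLU(t)+\ReLU(-t)$. The cells which meet $x^\perp$ have total measure
$O(\delta)$, and the sign of $\ip wx$ is constant on each other cell. Hence,
$\nabla N(x)=\nabla F(x)+O(\delta)$, uniformly over all $x$ outside the
hyperplanes $w_i^\perp$. By homogeneity, all these gradients belong to
$\partial N(0)$. Thus, $\loss_p(N)\ge n^{1/q-1/k}-O(\delta)$. Let
$\delta\to0$, and then $k\to\infty$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Over general position ReLU networks of fixed depth, the best guarantee
available to the methods of Remark~\ref{rem:methods} for $\ell_\infty$
perturbations is a factor of order $\sqrt n$. A complete method must keep
relations between the partial derivatives, or separate the activation patterns
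which meet at a point.

Two questions remain open. First, we have determined the exponential rate in
the depth exactly only for pure circuits. For ReLU networks, where the
matrices $A_l$ need not vanish, we know only that it lies between $K_G$ and
$\kappa$. Second, the dimension needed in Theorem~\ref{thm:main}(ii) grows
very quickly with $H$. When $H$ is proportional to $\log n$, the bounds of
Theorem~\ref{thm:main}(i) apply, but they do not determine the exponent of $n$
throughout that range.

\end{document}
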